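# Ternary Momentum Trains Neural Networks of Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with ternary weights are cheap to run, but they are usually trained through real-valued copies of those weights. Stochastic ternary momentum is a recent optimizer that keeps weights, gradients and momentum in $\{-1,0,1\}$. Its known guarantees require a separable loss or unbounded weights, so they do not cover ternary networks. We prove that the unmodified method trains such networks, with a number of weights that is optimal up to a constant factor. Consider a two-layer network with $d$ ternary weights, a smooth activation, and width at most proportional to the input dimension $k$. For $n$ Gaussian inputs with arbitrary labels, a typical iterate misclassifies a fraction $O((n/d)\log^2(ed/n)+k/n)$ of the data. The method therefore stores a constant number of label bits per ternary weight. We also show that on deep networks, with all layers trained, the loss of the last iterate tends to zero as the width grows.

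## 1 Introduction

Quantized networks are normally trained by keeping a high-precision copy of every weight, in which small updates accumulate (Courbariaux et al., 2015). This copy gives up, during training, the memory that quantization saves at inference. Anonymous (n.d.) removes it and also ternarizes the optimizer state. Each momentum entry holds a recent gradient sign, and at every step a random subset of the weights moves by one full level.

That work reports good accuracy on vision and language tasks and proves two convergence theorems. One assumes a separable convex loss. The other allows non-convex losses but removes the bounds on the weights, and it controls only the gradient norm. Both leave an error proportional to the sum of the coordinate smoothness constants. The question behind the experiments thus remains open: can an optimizer with only ternary state train a nonlinear network, and how many extra weights does it need?

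Theory for real weights does not settle this. Guarantees with nearly as few weights as examples rely on small real-valued updates. A ternary weight cannot move by a small amount, and every move has a second-order cost that no learning rate reduces. When the number of weights is proportional to the number of examples, the direct bound on this cost exceeds the guaranteed first-order gain by a polynomial factor.

We make three contributions.

**Training at Optimal Size.** On two-layer networks with Gaussian inputs, ternary momentum fits a $1-\varepsilon$ fraction of any labeling of $n$ examples with $O_\varepsilon(n)$ weights (Theorem 1). A counting argument shows that $\Omega(n)$ weights are necessary for every training method.

**Global Convergence at Any Depth.** On a fixed non-degenerate data set and a wide network of any fixed depth, the method drives the loss to zero (Theorem 2).

**Nonzero Weights Pay for Quantization.** The proof of Theorem 1 separates two roles. If more than half of the weights are nonzero, their first-order gain cancels the leading second-order cost of all the moves. The gain of the zero weights is then left for fitting the data. Both statements hold simultaneously for every network that the optimizer can reach.

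## 2 Related Work

**Quantized Training.** Li et al. (2017) bound the error floors of stochastic rounding and BinaryConnect. Nikdan et al. (2026) remove master weights by feeding rounding errors into the momentum, and prove convergence to a neighborhood of a stationary point. Bonin (2026) trains binary language models with a few bits of state per weight. Convergence analyses for quantized networks (Long et al., 2023; Daliri et al., 2024; arXiv:2612.41547) concern straight-through training, where a real latent value accumulates the updates. Bartan & Pilanci (2021) obtain global guarantees by semidefinite programming. The analyses of sign descent by Bernstein et al. (2018) and Karimireddy et al. (2019) use real weights.

**Network Size.** Gradient descent fits the data on sufficiently wide real-valued networks (Du et al., 2019; Allen-Zhu et al., 2019). For random inputs, Oymak & Soltanolkotabi (2020) need on the order of $n^2$ parameters. Daniely (2020) fits most of $n$ random labels with $\widetilde O(n)$ parameters. Montanari & Zhong (2022) and Bombari et al. (2022) show that $\widetilde O(n)$ parameters make the tangent kernel non-degenerate at initialization, which yields exact interpolation in a nearly linear regime. Theorem 1 does not give exact interpolation. However, it loses no factor of $\log n$, and it holds with ternary weights and gradients.

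**Discrete Perceptrons.** For a single neuron with binary weights, a multistage majority algorithm stores a linear number of random patterns (Kim & Roche, 1998). Baldassi et al. (2007) study online rules with hidden synaptic states. A single neuron stores only $O(k)$ patterns in dimension $k$, whereas Theorem 1 reaches order $k^2$.

**Techniques.** Lemma 4 uses the Gaussian change of variables underlying Ramer's formula (Ramer, 1974). In Lemma 3 we replace a net by a Gaussian perturbation, in the spirit of Oliveira (2016). Theorem 2 follows the wide-network approach, including the Hessian estimate of Liu et al. (2020).

## 3 Background and Problem Setup

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, $t_+=\max\{t,0\}$, and $\operatorname{sign}(0)=0$.

**Ternary Networks.** The activation $\sigma\in C^3(\mathbb R)$ is not affine, and its first three derivatives are bounded. Examples are GELU, SiLU, softplus and tanh. A network with $H$ hidden layers of width $p$ maps $x\in\mathbb R^k$ to $f_\theta(x)$, where

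$$z^1=\frac{W^1x}{\sqrt k},\qquad h^l=\sigma(z^l),\qquad z^{l+1}=\frac{W^{l+1}h^l}{\sqrt p},\qquad f_\theta(x)=\frac{\langle a,h^H\rangle}{\sqrt p}.$$

The vector $\theta\in\{-1,0,1\}^d$ lists all entries of $W^1,\dots,W^H$ and $a$.

**Loss.** Given examples $(x_s,y_s)\in\mathbb R^k\times\{\pm1\}$ for $s\le n$, the cross-entropy loss and the residuals are

$$\mathcal L(\theta)=\sum_{s=1}^n\log\big(1+e^{-y_sf_\theta(x_s)}\big),\qquad v_s(\theta)=\frac{-y_s}{1+e^{y_sf_\theta(x_s)}}.$$

Thus $\nabla\mathcal L=\sum_sv_s\nabla f_\theta(x_s)$ and $|v_s|\le1$. Let $\operatorname{err}(\theta)$ be the fraction of examples with $y_sf_\theta(x_s)\le0$. Each of these has $|v_s|\ge1/2$, so

$$\operatorname{err}(\theta)\le4\|v(\theta)\|^2/n.\tag{1}$$

**Initialization.** We fix a density $\rho\in(1/2,1)$. The entries of $\theta_0$ are independent, equal to $0$ with probability $1-\rho$ and to each of $\pm1$ with probability $\rho/2$. The experiments of Anonymous (n.d.) use density $0.9$.

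## 4 Descent with Ternary Gradient and Momentum

We analyze the method with exact gradient signs, as its original analysis does, and with a constant learning rate.

> **Algorithm 1** Ternary first moment (Anonymous, n.d.)
>
> **Input:** $\theta_0$, learning rate $\eta$, coefficient $\beta\in[0,1)$. Set $m_0=0$.
>
> **for** $t=1,\dots,T$ **do**
> 1. Draw masks $e^{(m)}_t,e^{(\theta)}_t\in\{0,1\}^d$ with independent Bernoulli$(\beta)$ and Bernoulli$(\eta)$ entries.
> 2. $m_t=e^{(m)}_t\odot m_{t-1}+(1-e^{(m)}_t)\odot\operatorname{sign}\nabla\mathcal L(\theta_{t-1})$.
> 3. $\theta_t=\operatorname{clamp}_{[-1,1]}(\theta_{t-1}-e^{(\theta)}_t\odot m_t)$.

A zero weight can move in either direction, while a nonzero weight can move only toward zero. We account for the two cases separately.

**Definition 1** (Gain and curvature). *For $\theta\in\{-1,0,1\}^d$, let*

$$\Gamma_0(\theta)=\sum_{i:\theta_i=0}|\partial_i\mathcal L(\theta)|,\qquad \Gamma_1(\theta)=\sum_i\big(\theta_i\partial_i\mathcal L(\theta)\big)_+,\qquad Q(\theta)=\sum_i\max_{\theta'}\big(\partial_i^2\mathcal L(\theta')\big)_+.$$

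*In the $i$-th term, $\theta'\in[-1,1]^d$ differs from $\theta$ only in coordinate $i$, and by at most $1$.*

With maxima over $[-1,1]^d$, put $\Lambda_{ij}=\max|\partial_i\partial_j\mathcal L|$ and $\Lambda=\sum_{i,j}\Lambda_{ij}+\sum_i\max|\partial_i\mathcal L|$. Let $\mathcal F_t$ be the history through step $t$. The following elementary estimate is proved in Appendix A.1.

**Lemma 1.** *Fix the data and $\theta_0$, and let $\eta T\le1$. There are random variables $r_t\ge0$ with $\sum_{t\le T}\mathbb E r_t\le3\eta\Lambda/(1-\beta)$ such that*

$$\mathbb E[\mathcal L(\theta_t)\mid\mathcal F_{t-1}]\le\mathcal L(\theta_{t-1})-\eta\big(\Gamma_0+\Gamma_1-\tfrac12Q\big)(\theta_{t-1})+r_t.$$

A small learning rate suppresses $r_t$, which comes from stale signs and simultaneous moves. It does not suppress $Q$ relative to the gain. The term $Q$ is the cost of quantization.

## 5 Theoretical Analysis

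We consider two settings. In the first, the network is shallow and as small as possible. In the second, it is deep and wide.

### 5.1 Two-Layer Networks of Optimal Size

Here $H=1$, so $d=p(k+1)$. Both layers are trained.

**Theorem 1.** *For every $\sigma$, $\rho$ and $\kappa\ge1$ there are $c,C>0$ with the following property. Let $\log^2k\le p\le\kappa k$ and $k\le n\le d$. Let $x_1,\dots,x_n\sim\mathcal N(0,I_k)$ be independent of each other and of $\theta_0$, and let the labels be any function of the inputs and $\theta_0$. Run Algorithm 1 with any $\beta\in[0,1)$, any $0<\eta\le(1-\beta)/d$, and $T=\lceil c/(\eta\log(ed/n))\rceil$. Then*

$$\frac1T\sum_{t=1}^T\mathbb E\Big[\sqrt{\operatorname{err}(\theta_{t-1})}\Big]\le C\left(\sqrt{\frac nd}\,\log\frac{ed}n+\sqrt{\frac kn}\right).$$

By Markov's inequality, a uniformly chosen iterate has error $O((n/d)\log^2(ed/n)+k/n)$ with probability at least $0.9$. Moreover, for every $\varepsilon>0$ there is $\delta>0$ such that, for $n=\lfloor\delta d\rfloor$ and large $p$, its expected error is at most $\varepsilon$. With $\eta=(1-\beta)/d$, this takes $O(d/(1-\beta))$ steps.

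The linear relation between $n$ and $d$ cannot be improved. There are only $3^d$ ternary networks. For uniformly random labels, Hoeffding's inequality bounds the probability that any of them has error at most $1/4$ by $3^de^{-n/8}$, which tends to zero when $n\ge9d$.

The proof, given in Appendix A.2, never compares the network with its linearization. Its starting point is that the weight masks are independent of the data. They confine the trajectory to a set of $e^{O(\eta Td)}$ networks, which is small enough for a union bound.

On this set we show that $\Gamma_0\gtrsim\sqrt{pk}\,\|v\|$ until the residual is small. The direct bound on the leading part of $Q$ is $\sqrt{pn}\,\|v\|$, which is too large by a factor of $\sqrt{n/k}$. Gaussian integration by parts removes this obstacle. It relates the curvature of a neuron to its derivative along those nonzero weights that the masks never select, and that derivative is bounded by the neuron's share of $\Gamma_1$. This is where $\rho>1/2$ is used.

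### 5.2 Deep Networks

We now allow any depth and drop the distributional assumption on the inputs. In exchange, the width tends to infinity.

**Theorem 2.** *Fix $H\ge2$ and a labeled data set for which the $n$ functions $w\mapsto\sigma(\langle w,x_s\rangle/\sqrt k)$ on $\{-1,0,1\}^k$ are nonzero and pairwise non-proportional. There is a constant $C_H$ such that, for any $\beta\in[0,1)$, $0<\eta\le(1-\beta)p^{-C_H}$ and $T=\lceil\log p/(\eta p)\rceil$, Algorithm 1 satisfies*

$$\mathcal L(\theta_T)\to0\quad\text{in probability as }p\to\infty.$$

In particular, the last iterate classifies every example correctly with probability tending to one. GELU, SiLU and softplus satisfy $\sigma(z)-\sigma(-z)=z$, so for them the hypothesis holds whenever the inputs are nonzero and pairwise non-parallel. The proof, in Appendix A.6, shows that the last hidden layer alone gains order $p\|v\|$, while all layers together cost $\widetilde O(\sqrt p)$.

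## 6 Conclusion, Future Work and Limitations

An optimizer whose weights, gradients and momentum are all ternary can train nonlinear networks. For two-layer networks on Gaussian inputs, it needs only a constant factor more weights than counting requires.

Theorem 1 leaves a small fraction of errors and concerns a typical iterate. Theorem 2 gives zero error at the last iterate but no useful bound on the width. Both need smooth activations and a smaller learning rate than is used in practice. They also need full-batch signs, whose computation uses higher precision temporarily. They hold for every $\beta$ but show no advantage for $\beta>0$. Exact interpolation at linear size, linear size for deep networks, and mini-batch signs are not resolved here.

## References

Z. Allen-Zhu, Y. Li, and Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.

Anonymous. Ternary momentum for quantized training. Manuscript under review, n.d.

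arXiv:2612.41547. What does straight-through SGD converge to? Rounded activations and quantized weights.

C. Baldassi, A. Braunstein, N. Brunel, and R. Zecchina. Efficient supervised learning in networks with binary synapses. *PNAS*, 2007.

B. Bartan and M. Pilanci. Training quantized neural networks to global optimality via semidefinite programming. *ICML*, 2021.

J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

S. Bombari, M. H. Amani, and M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. *NeurIPS*, 2022.

P.-O. Bonin. Error diffusion replaces latent weights. arXiv:2610.34566, 2026.

M. Courbariaux, Y. Bengio, and J.-P. David. BinaryConnect: Training deep neural networks with binary weights during propagations. *NeurIPS*, 2015.

M. Daliri, Z. Song, and C. Yang. Unlocking the theory behind scaling 1-bit neural networks. arXiv:2411.01663, 2024.

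A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. *NeurIPS*, 2020.

S. Du, J. Lee, H. Li, L. Wang, and X. Zhai. Gradient descent finds global minima of deep neural networks. *ICML*, 2019.

S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

J. H. Kim and J. R. Roche. Covering cubes by random half cubes, with applications to binary neural networks. *JCSS*, 1998.

R. Latała. Some estimates of norms of random matrices. *Proc. AMS*, 2005.

H. Li, S. De, Z. Xu, C. Studer, H. Samet, and T. Goldstein. Training quantized nets: A deeper understanding. *NeurIPS*, 2017.

C. Liu, L. Zhu, and M. Belkin. On the linearity of large non-linear models: When and why the tangent kernel is constant. *NeurIPS*, 2020.

Z. Long, P. Yin, and J. Xin. Recurrence of optimum for training weight and activation quantized networks. *Appl. Comput. Harmon. Anal.*, 2023.

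A. Montanari and Y. Zhong. The interpolation phase transition in neural networks. *Ann. Statist.*, 2022.

M. Nikdan, A. Zandieh, D. Alistarh, and V. Mirrokni. ECO: Quantized training without full-precision master weights. arXiv:2601.22101, 2026.

R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Relat. Fields*, 2016.

S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization. *IEEE J. Sel. Areas Inf. Theory*, 2020.

R. Ramer. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.*, 1974.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proofs of Sections 4 and 5

We use the following standard facts.

- An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$, and the same holds for the lower tail.
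- An $a\times b$ matrix with independent centered entries that are standard Gaussian or bounded by $1$ has norm at most $C(\sqrt a+\sqrt b+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5).
- An $a\times b$ matrix with i.i.d. centered entries of fourth moment $O(1)$ has expected norm $O(\sqrt a+\sqrt b)$ (Latała, 2005).

### A.1 Proof of Lemma 1

Write $\theta=\theta_{t-1}$ and $\Delta_i=\operatorname{clamp}(\theta_i-m_{t,i})-\theta_i$, and let $F$ be the support of $e^{(\theta)}_t$. Let $\gamma_i$ and $Q_i$ be the contributions of coordinate $i$ to $\Gamma_0+\Gamma_1$ and to $Q$. Change the coordinates in $F$ one at a time. An earlier change of coordinate $j$ alters the effect of changing coordinate $i$ by at most $\Lambda_{ij}$. Hence, by Taylor's theorem,

$$\mathcal L(\theta_t)-\mathcal L(\theta)\le\sum_{i\in F}\Big(\Delta_i\partial_i\mathcal L(\theta)+\tfrac12Q_i\Big)+\sum_{i,j\in F,\ j<i}\Lambda_{ij}.$$

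The set $F$ is independent of $\mathcal F_{t-1}$ and $m_t$. The last sum has expectation at most $\eta^2\Lambda/2$.

Put $\xi_i=(\Delta_i\partial_i\mathcal L(\theta)+\gamma_i)_+$. With probability $\beta^t$, momentum entry $i$ has never been refreshed, and then $\xi_i\le\max|\partial_i\mathcal L|$. Otherwise $m_{t,i}=\operatorname{sign}\partial_i\mathcal L(\theta_{t-1-A})$, where $\Pr(A=u)=(1-\beta)\beta^u$ for $0\le u<t$. If this sign equals the current one, then $\xi_i=0$. If it does not, then

$$\xi_i\le2|\partial_i\mathcal L(\theta_{t-1})|\le2|\partial_i\mathcal L(\theta_{t-1})-\partial_i\mathcal L(\theta_{t-1-A})|\le2\sum_j\Lambda_{ij}\sum_{u=t-A}^{t-1}e^{(\theta)}_{u,j}.$$

The age $A$ is independent of the weight masks, so $\sum_i\mathbb E\xi_i\le\beta^t\Lambda+2\eta\Lambda\beta/(1-\beta)$. Take $r_t=\eta^2\Lambda/2+\eta\sum_i\mathbb E[\xi_i\mid\mathcal F_{t-1}]$ and sum over $t$, using $\eta T\le1$. □

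### A.2 Proof of Theorem 1

In Appendices A.2–A.5, constants depend only on $\sigma,\rho,\kappa$, and $C$ may change from line to line. The constant $c$ of the theorem is chosen small in terms of the others. By enlarging the constant in the final bound, we may assume that $n\le cd$ and that $k$ is large. An event is *overwhelming* if its failure probability is $O(k^{-A})$ for every fixed $A$.

Let $X\in\mathbb R^{n\times k}$ have rows $x_s$. Write $w_j$ for the rows of $W=W^1$, and put $z_{js}=\langle w_j,x_s\rangle/\sqrt k$. Set $\phi=\eta T$ and $N=\lceil k+n^2/d\rceil$. For large $k$,

$$c\le\phi\log(ed/n)\le2c.$$

**Step (i): the reachable set.** Call a coordinate *touched* if one of the $T$ weight masks selects it. Coordinates are touched independently, each with probability at most $\phi$. Let $U$, with rows $u_j$, be the initial matrix $W$ with its touched entries replaced by zero. Put $\zeta=(1-\rho)/2$.

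For small $c$, Chernoff bounds and the matrix norm bound show that the following event is overwhelming.

(a) Every row of $W$ has at most $2\phi k$ touched entries.

(b) Every row has $\|u_j\|^2\ge k/2$, and $\|U\|\le C\sqrt k$.

(c) In every row $j$, the set $Z_j$ of untouched zero entries has size at least $\zeta k$.

(d) At least $p/4$ output weights are untouched and nonzero.

Let $\Theta$ be the set of ternary vectors that agree with $\theta_0$ on all untouched coordinates. It contains every iterate, and under (a), $|\Theta|\le3^{2\phi pk+p}\le3^{3\phi pk}$.

In the next two lemmas, $\theta_0$ and the weight masks are fixed and satisfy (a)–(d), and the probability is over $X$. Their proofs follow that of the theorem.

**Lemma 2.** *There is a function $R\ge0$ of $X$ with $\mathbb ER\le Cn$ such that, with overwhelming probability, for all $\theta\in\Theta$ and all labels,*

$$\tfrac12Q(\theta)\le\Gamma_1(\theta)+C\sqrt{n+\phi d}\;\|v(\theta)\|+R.$$

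**Lemma 3.** *There is $c_0>0$ such that, for sufficiently small $c$ and with overwhelming probability, for all $\theta\in\Theta$ and all labels,*

$$\Gamma_0(\theta)\ge c_0\sqrt d\,\big(\|v(\theta)\|-C\sqrt N\big).$$

Since $n+\phi d\le3cd$, for small $c$ the two lemmas give, on an overwhelming event and for all $t\le T$,

$$\big(\Gamma_0+\Gamma_1-\tfrac12Q\big)(\theta_t)\ge\tfrac{c_0}2\sqrt d\,\|v(\theta_t)\|-C\sqrt{dN}-R.\tag{2}$$

**Step (ii): the size of $\Lambda$.** Put $M=\sqrt n+\|X\|$ and regard $f=(f_\theta(x_s))_s$ as a vector. On $[-1,1]^d$,

$$\|\partial_{w_{ji}}f\|\le\frac{CM}{\sqrt{pk}},\qquad\|\partial_{a_j}f\|\le\frac{CM}{\sqrt p},$$

$$\|\partial_{w_{ji}}\partial_{w_{ji'}}f\|_1\le\frac{CM^2}{k\sqrt p},\qquad\|\partial_{a_j}\partial_{w_{ji}}f\|_1\le\frac{CM^2}{\sqrt{pk}}.$$

All other second derivatives of $f$ vanish. For any two coordinates $\alpha,\alpha'$ we have $|\partial_\alpha\partial_{\alpha'}\mathcal L|\le\|\partial_\alpha f\|\|\partial_{\alpha'}f\|+\|\partial_\alpha\partial_{\alpha'}f\|_1$ and $|\partial_\alpha\mathcal L|\le\sqrt n\|\partial_\alpha f\|$. Summing gives $\Lambda\le CdM^2$. Since $n\ge k$, it follows that $(\mathbb E\Lambda^2)^{1/2}\le Cdn$.

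**Step (iii): summation.** The initial output weights are centered and independent, so $\mathbb Ef_{\theta_0}(x_s)^2\le C$. Hence $\mathbb E\mathcal L(\theta_0)\le Cn$ for any labels. Sum Lemma 1 over $t$, using $\mathcal L\ge0$ and $\eta\le(1-\beta)/d$:

$$\frac1T\sum_{t=1}^T\mathbb E\big(\Gamma_0+\Gamma_1-\tfrac12Q\big)(\theta_{t-1})\le\frac{Cn}\phi.$$

We always have $Q\le\Lambda$ and $\|v\|\le\sqrt n$. By Cauchy–Schwarz, the event on which (2) fails therefore contributes $O(1)$ to the expectation of either side of (2). Consequently,

$$\frac1T\sum_{t=1}^T\frac{\mathbb E\|v(\theta_{t-1})\|}{\sqrt n}\le C\left(\frac1\phi\sqrt{\frac nd}+\sqrt{\frac Nn}\right).$$

Substituting $\phi$ and $N$ and applying (1) proves the theorem. □

### A.3 Proof of Lemma 2

For a vector field $V$, write $\delta V(x)=\langle V(x),x\rangle-\operatorname{div}V(x)$. We need the following tail bound, proved in Appendix A.4. It requires only a Frobenius bound on $B$. This matters because $\Theta$ contains matrices $W$ with norm much larger than $\sqrt k$.

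**Lemma 4.** *Let $V:\mathbb R^k\to\mathbb R^k$ be $C^1$ with $\|V\|\le1$. Suppose that its Jacobian is $A(x)B$, where $\|A(x)\|\le1$ and $B$ is a fixed matrix with $\|B\|_F\le1$. Then, for $x\sim\mathcal N(0,I_k)$ and $t>0$,*

$$\Pr(|\delta V(x)|>9t)\le3e^{-t^2}.$$

**Step (i): the leading part of the curvature.** The network is linear in $a_j$, so the output weights contribute at most $C(n+\|X\|^2)$ to $Q$.

Changing $w_{ji}$ by at most $1$ changes $v_s\sigma''(z_{js})$ by at most $C|x_{si}|/\sqrt k$. At every such point $\theta'$,

$$\partial^2_{w_{ji}}\mathcal L(\theta')\le\frac{a_j}{k\sqrt p}\sum_sv_s\sigma''(z_{js})x_{si}^2+\frac C{pk}\sum_sx_{si}^2+\frac C{k\sqrt{pk}}\sum_s|x_{si}|^3,$$

where $v_s$ and $z_{js}$ are evaluated at $\theta$. Put $Y_{si}=x_{si}^2-1$ and $\lambda_j=\sum_sv_s\sigma''(z_{js})$. For each $j$,

$$\sum_i\Big|\sum_sv_s\sigma''(z_{js})Y_{si}\Big|\le C\sqrt{kn}\,\|Y\|.$$

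Summing over $j,i$ and using $p\le\kappa k$ gives

$$Q(\theta)\le\frac1{\sqrt p}\sum_j(a_j\lambda_j)_++R,\tag{3}$$

where

$$R=C\Big(n+\|X\|^2+\sqrt n\,\|Y\|+\frac1k\sum_{s,i}\big(x_{si}^2+|x_{si}|^3\big)\Big).$$

By Latała's bound, $\mathbb E\|Y\|\le C\sqrt n$. Hence $\mathbb ER\le Cn$.

**Step (ii): comparison with $\Gamma_1$.** For $\theta\in\Theta$, define

$$\psi_j(x)=\sigma'\Big(\frac{\langle w_j,x\rangle}{\sqrt k}\Big)\frac{\langle u_j,x\rangle}{\sqrt k}-\sigma''\Big(\frac{\langle w_j,x\rangle}{\sqrt k}\Big)\frac{\|u_j\|^2}k.$$

Differentiating the loss along $u_j$ gives the identity

$$\langle u_j,\nabla_{w_j}\mathcal L\rangle=\frac{a_j}{\sqrt p}\Big(\frac{\|u_j\|^2}k\lambda_j+\sum_sv_s\psi_j(x_s)\Big).$$

Every entry $u_{ji}$ equals $0$ or $w_{ji}$, so the left side is at most $\sum_i(w_{ji}\partial_{w_{ji}}\mathcal L)_+$. Since $\|u_j\|^2\ge k/2$, we obtain

$$\frac1{2\sqrt p}\sum_j(a_j\lambda_j)_+\le\Gamma_1+\frac1{\sqrt p}\sum_j\Big|\sum_sv_s\psi_j(x_s)\Big|\le\Gamma_1+\|v\|\max_{\epsilon\in\{\pm1\}^p}\Big(\sum_s\Psi_\epsilon(x_s)^2\Big)^{1/2},\tag{4}$$

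where $\Psi_\epsilon=p^{-1/2}\sum_j\epsilon_j\psi_j$.

**Step (iii): a uniform bound on the remainder.** Fix $\theta$ and $\epsilon$. Because $\langle u_j,w_j\rangle=\|u_j\|^2$, we have $\Psi_\epsilon=\delta V$ for

$$V(x)=\frac1{\sqrt{pk}}\,U^\top\big(\epsilon\odot\sigma'(Wx/\sqrt k)\big).$$

The Jacobian of $V$ is $A(x)B$ with

$$A(x)=\frac{U^\top}{\sqrt k}\operatorname{diag}\big(\epsilon\odot\sigma''(Wx/\sqrt k)\big),\qquad B=\frac W{\sqrt{pk}}.$$

Property (b) gives $\|V\|\le C$ and $\|A\|\le C$. Also $\|B\|_F\le1$, since $W$ is ternary. Lemma 4, after rescaling, gives $\mathbb E\exp(\Psi_\epsilon(x)^2/C)\le2$. By independence of the inputs,

$$\Pr\Big(\sum_s\Psi_\epsilon(x_s)^2>C(n+5\phi pk)\Big)\le e^{-5\phi pk}.$$

There are at most $2^p|\Theta|\le e^{4\phi pk}$ pairs $(\theta,\epsilon)$. A union bound, together with (3) and (4), completes the proof. □

### A.4 Proof of Lemma 4

Let $\Pi$ project onto the span of the right singular vectors of $B$ with singular value above $1/(2t)$. Its rank is at most $4t^2$. Therefore

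$$|\delta(\Pi V)|\le\|\Pi x\|+\|\Pi\|_F\|AB\|_F\le\|\Pi x\|+2t,$$

which is at most $6t$ except with probability $e^{-2t^2}$.

Let $\widetilde V=(I-\Pi)V$. Condition on $\Pi x$, and regard $\widetilde V$ as a function of $y=(I-\Pi)x$ on the range of $I-\Pi$. Its Jacobian $D=(I-\Pi)AB(I-\Pi)$ satisfies

$$\|tD\|\le\tfrac12,\qquad\|D\|_F\le1,\qquad\operatorname{tr}D=\operatorname{div}\widetilde V.$$

The map $y\mapsto y-t\widetilde V$ is thus a $C^1$ diffeomorphism. Changing variables in the Gaussian integral gives

$$1=\mathbb E_y\Big[\det(I-tD)\exp\big(t\langle\widetilde V,y\rangle-\tfrac12t^2\|\widetilde V\|^2\big)\Big].$$

For $j\ge2$ we have $|\operatorname{tr}D^j|\le\|D\|_F^2\|D\|^{j-2}$. The power series of the logarithm then gives $\log\det(I-tD)\ge-t\operatorname{tr}D-t^2$. Hence $\mathbb E\exp(t\,\delta\widetilde V)\le e^{3t^2/2}$, and $\Pr(\delta\widetilde V>3t)\le e^{-3t^2/2}$. Apply the same argument to $-V$ and add the three failure probabilities. □

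### A.5 Proof of Lemma 3

We may assume $N\le n$, since otherwise the claim is trivial. By (d), we can fix a set $J$ of $q=\lfloor\min\{p/4,\zeta k/2\}\rfloor$ neurons whose output weights are untouched and nonzero. Note that $q\ge p/C$. For $\theta\in\Theta$ and an arbitrary $v\in\mathbb R^n$, define

$$D_s=\big(\sigma'(z_{js})\big)_{j\in J}\in\mathbb R^q,\qquad\Phi_\theta(v)=\sum_{j\in J}\sum_{i\in Z_j}\Big|\sum_sv_sD_{sj}x_{si}\Big|.$$

Then $\Phi_\theta$ is a seminorm, and $\Gamma_0(\theta)\ge\Phi_\theta(v(\theta))/\sqrt{pk}$.

**Step (i): the untouched features avoid every small subspace.** Let $b(x)=(\sigma'(\langle u_j,x\rangle/\sqrt k))_{j\in J}$. By (b), this map is $C$-Lipschitz, so its covariance matrix has norm at most $C$. The variance of each coordinate is bounded below by a positive constant, because $\sigma'$ is continuous and nonconstant and its Gaussian argument has variance in $[1/2,1]$.

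Take $r=\lfloor c_1q\rfloor$ with $c_1$ small. For any $r$-dimensional subspace $E$,

$$\mathbb E\operatorname{dist}(b(x),E)^2\ge\operatorname{tr}\operatorname{Cov}(b)-Cr\ge c_2q.$$

The distance is $C$-Lipschitz in $x$. So there are constants $\gamma,c_3>0$ with

$$\Pr\big(\operatorname{dist}(b(x),E)<3\gamma\sqrt q\big)\le e^{-c_3q}.$$

The projections of rank $r$ have a net of size $e^{Cq^2}$ and accuracy $\gamma/\sup|\sigma'|$ in operator norm. For one element of the net, the probability that at least $C'q$ inputs fall in the event above is at most $(ne^{-c_3q})^{C'q}$. Since $q\ge\log^2k/C$ and $\log n=O(\log k)$, a union bound succeeds for a large integer $C'$. Thus, with overwhelming probability, for every $r$-dimensional $E$, all but $C'q$ inputs satisfy $\operatorname{dist}(b(x_s),E)\ge2\gamma\sqrt q$.

**Step (ii): passing to reachable networks.** Apply the matrix norm bound to each set $S$ of $N$ rows of $X$, with $t^2=2N\log(en/N)$. With overwhelming probability, all these sets satisfy

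$$\|X_S\|^2\le CN\log(en/N)\le CN\log(ed/n).$$

By (a), $\|W_J-U_J\|_F^2\le2\phi kq$ for all $\theta\in\Theta$. Hence, for small $c$,

$$\sum_{s\in S}\|D_s-b(x_s)\|^2\le C\phi qN\log(ed/n)<\gamma^2qN.$$

So fewer than $N$ inputs have $\|D_s-b(x_s)\|\ge\gamma\sqrt q$.

Put $C_1=C'+1$. Let $\mathcal E_\theta$ be the event that, for every $r$-dimensional $E$, all but $C_1N$ indices satisfy $\operatorname{dist}(D_s,E)\ge\gamma\sqrt q$. We have shown that $\bigcap_{\theta\in\Theta}\mathcal E_\theta$ is overwhelming. Each $\mathcal E_\theta$ depends on $X$ only through $XW_J^\top$.

**Step (iii): one network and one residual.** Let $\|v\|_*$ be the Euclidean distance from $v$ to the set of vectors with at most $C_1N$ nonzero entries. Fix $\theta$ and $v$ with $\|v\|_*>0$, and condition on a value of $XW_J^\top$ for which $\mathcal E_\theta$ holds.

Let $\Sigma=\sum_sv_s^2D_sD_s^\top$, and let $P$ project onto the span $E$ of its top $r$ eigenvectors. The remaining eigenvalues sum to

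$$\sum_sv_s^2\operatorname{dist}(D_s,E)^2\ge\gamma^2q\|v\|_*^2.$$

There are at most $q$ of them, so each of the top $r$ eigenvalues is at least $\gamma^2\|v\|_*^2$. Thus $\Sigma\succeq\gamma^2\|v\|_*^2P$.

Let $\Pi$ project onto the orthogonal complement of the rows of $W_J$. The vectors $\Pi x_s$ are independent of the conditioning. The matrix $\sum_sv_sD_sx_s^\top$ is therefore distributed as a fixed matrix plus $\Sigma^{1/2}\Xi\,\Pi$, where $\Xi$ is a standard Gaussian $q\times k$ matrix. By the bound on $\Sigma$, it has the law of

$$G+\gamma\|v\|_*\,P\,\Xi\,\Pi,\qquad G\text{ independent of }\Xi.$$

Entry $(j,i)$ of $P\Xi\Pi$ has standard deviation $\sqrt{P_{jj}\Pi_{ii}}\ge P_{jj}\Pi_{ii}$. Also, $\sum_{i\in Z_j}\Pi_{ii}\ge\zeta k-q\ge\zeta k/2$ by (c). A shift cannot decrease the mean absolute value of a centered Gaussian. So, given $G$, the mean of $\Phi_\theta(v)$ is at least $\sqrt{2/\pi}\,\gamma\|v\|_*\,r\zeta k/2$. As a function of $\Xi$, it is $\gamma\|v\|_*\sqrt{qk}$-Lipschitz. Gaussian concentration gives a constant $c_4>0$ with

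$$\Pr\big(\mathcal E_\theta\text{ and }\Phi_\theta(v)\le c_4pk\|v\|_*\big)\le e^{-c_4pk}.\tag{5}$$

**Step (iv): all residuals.** Let $\mu_v=\mathcal N(v,\tau^2I_n/n)$, where $\tau\le1/8$ is a small constant, and let

$$\mathcal B_\theta=\{v':\|v'\|_*>0,\ \Phi_\theta(v')\le c_4pk\|v'\|_*\}.$$

By (5) and Fubini's theorem, $\mathbb E[\mathbf 1_{\mathcal E_\theta}\,\mu_0(\mathcal B_\theta)]\le e^{-c_4pk}$.

Work on the overwhelming event $\|X\|_F\le2\sqrt{nk}$. There, a standard Gaussian $\xi\in\mathbb R^n$ satisfies $\mathbb E_\xi\Phi_\theta(\xi)\le Cpk\sqrt n$. Suppose that some unit vector $v$ has

$$\|v\|_*\ge\tfrac12\quad\text{and}\quad\Phi_\theta(v)\le c_4pk/8.\tag{6}$$

By Markov's inequality, with probability at least $1/2$ both $\|\xi\|\le2\sqrt n$ and $\Phi_\theta(\xi)\le4Cpk\sqrt n$. For small $\tau$, the vector $v'=v+\tau\xi/\sqrt n$ then has $\|v'\|_*\ge1/4$ and $\Phi_\theta(v')\le c_4pk/4$. Thus $\mu_v(\mathcal B_\theta)\ge1/2$. Since $\int(d\mu_v/d\mu_0)^2d\mu_0=e^{n/\tau^2}$, Cauchy–Schwarz gives $\mu_0(\mathcal B_\theta)\ge e^{-n/\tau^2}/4$.

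Apply Markov's inequality and a union bound over $\Theta$. Outside the failure events already excluded, the probability that (6) holds for some $\theta$ and some unit $v$ is at most

$$4\cdot3^{3\phi pk}\exp(n/\tau^2-c_4pk)\le e^{-c_4pk/2},$$

for small $c$ and large $k$.

Finally, the actual residual has entries in $[-1,1]$, so $\|v\|_*\ge\|v\|-\sqrt{C_1N}$. Whenever $\|v\|\ge2\sqrt{C_1N}$, we conclude that $\Gamma_0(\theta)\ge c_4\sqrt{pk}\,\|v\|/8$. This implies the lemma. □

### A.6 Proof of Theorem 2

Constants may now depend on $\sigma,\rho,H$ and the data. The notation $\widetilde O$ also hides powers of $\log p$, and "overwhelming" refers to $p$. Steps (i) and (ii) apply to each of the $n$ inputs.

**Step (i): the forward pass.** With overwhelming probability, all initial matrices have norm $O(\sqrt p)$, so $\|h^l\|=O(\sqrt p)$. Hoeffding's inequality, conditioned on the previous layer, also gives $\|h^l\|_\infty=\widetilde O(1)$.

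Since $\eta T\le2\log p/p$, with overwhelming probability each row and column of every layer, including $a$, has at most $\log^2p$ touched entries. Let $\mathcal B\subset[-1,1]^d$ consist of the points whose layers all differ from their initial values by at most $3\log^2p$ in operator norm. By the Schur test, $\mathcal B$ contains every iterate and every point $\theta'$ appearing in $Q(\theta_t)$. By induction on $l$, throughout $\mathcal B$ the vectors $z^l$ and $h^l$ are within Euclidean distance $\widetilde O(1)$ of their initial values.

**Step (ii): the curvature.** Define

$$g^H=a,\qquad b^l=\sigma'(z^l)\odot g^l,\qquad g^{l-1}=(W^l)^\top b^l/\sqrt p.$$

Then $\partial f/\partial z^l=b^l/\sqrt p$, and all these vectors have norm $O(\sqrt p)$. For changes from the initial network that keep the layer norms $O(\sqrt p)$,

$$\|\Delta b^l\|\le C\|g^l\|_\infty\|\Delta z^l\|+C\|\Delta g^l\|,\qquad\|\Delta g^{l-1}\|\le C\|\Delta b^l\|+C\|\Delta W^l\|,\tag{7}$$

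where $g^l$ is evaluated at $\theta_0$.

We claim that $\|g^l\|_\infty=\widetilde O(1)$ at $\theta_0$, with overwhelming probability. This is clear for $l=H$. Suppose it holds for layers $l,\dots,H$ with $l\ge2$, and replace column $i$ of $W^l$ by zero. This changes $z^l,\dots,z^H$ by $\widetilde O(1)$ in norm. By (7), it changes $b^l$ by $\widetilde O(1)$, to a vector $\hat b$ that is independent of the column. Therefore

$$g_i^{l-1}=\langle W^l_{\cdot i},\hat b\rangle/\sqrt p+\widetilde O(1)=\widetilde O(1)$$

by Hoeffding's inequality, which proves the claim. By (7) and Step (i), the entries of $g^l$ and $h^l$ are $\widetilde O(1)$ throughout $\mathcal B$.

The Hessian of $f$ with respect to $z^l$ is

$$\frac1{\sqrt p}\sum_{l'\ge l}J_{l'}^\top\operatorname{diag}\big(\sigma''(z^{l'})\odot g^{l'}\big)J_{l'},\qquad J_{l'}=\frac{\partial z^{l'}}{\partial z^l},\quad\|J_{l'}\|=O(1).$$

So the first and second derivatives of $f$ in any coordinate of $z^l$ are $\widetilde O(p^{-1/2})$. It follows that $\partial_i^2\mathcal L=\widetilde O(p^{-3/2})$ for the $O(p^2)$ entries of $W^2,\dots,W^H$, and $\partial_i^2\mathcal L=\widetilde O(p^{-1/2})$ for the other $O(p)$ weights. With overwhelming probability, $Q(\theta_t)=\widetilde O(\sqrt p)$ for all $t$.

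**Step (iii): the gain.** Let $z^l_j,h^l_j\in\mathbb R^n$ list the values of neuron $j$ on the $n$ inputs. At initialization, $p^{-1}\sum_jh_j^1(h_j^1)^\top$ converges in probability to a matrix $K^1$. For $l\ge2$, given the previous layer, the vectors $z_j^l$ are i.i.d. and subgaussian. By Lindeberg's theorem and induction, empirical averages of continuous polynomially bounded functions of $z^l_j$ converge in probability to their means under $z\sim\mathcal N(0,\rho K^{l-1})$. Under this law, put

$$K^l=\mathbb E\,\sigma(z)\sigma(z)^\top,\qquad\dot K^l=\mathbb E\,\sigma'(z)\sigma'(z)^\top.$$

Continuous non-polynomial functions of nonzero, pairwise non-proportional linear forms are linearly independent. Indeed, taking $n-1$ finite differences, each in a direction that annihilates one of the other forms, isolates any chosen term of a linear relation. A nonzero coefficient would then force that function to be a polynomial. Neither $\sigma$ nor $\sigma'$ is a polynomial, since $\sigma'$ is bounded and nonconstant. The hypothesis on the data and induction now give $K^l,\dot K^l\succ0$ for $l\ge2$.

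Set

$$F_{ji}=\mathbf 1\{W^H_{ji}=0\}\,a_j\,\sigma'(z_j^H)\odot h_i^{H-1}\in\mathbb R^n,$$

so that $\Gamma_0\ge p^{-1}\sum_{j,i}|\langle v,F_{ji}\rangle|$. At initialization, Hoeffding's inequality shows that $p^{-1}\sum_i\mathbf 1\{W^H_{ji}=0\}h_i^{H-1}(h_i^{H-1})^\top\to(1-\rho)K^{H-1}$ in probability, uniformly in $j$. Hence

$$p^{-2}\sum_{j,i}F_{ji}F_{ji}^\top\to\rho(1-\rho)\,\dot K^H\odot K^{H-1}\succ0.$$

Positivity follows from the Schur product theorem, since $K^{H-1}$ has a positive diagonal. Also $p^{-2}\sum\|F_{ji}\|^4\le C$ with probability tending to one. By Hölder's inequality, there is a constant $c'>0$ such that $p^{-2}\sum|\langle v,F_{ji}\rangle|\ge2c'\|v\|$ for all $v$.

Along the trajectory, the indicator or $a_j$ changes for only $\widetilde O(p)$ pairs $(j,i)$. Together with Step (i), this gives $\sum_{j,i}\|\Delta F_{ji}\|=\widetilde O(p^{3/2})$. Thus, with probability tending to one,

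$$\Gamma_0(\theta_t)\ge c'p\,\|v(\theta_t)\|\quad\text{for all }t\le T.\tag{8}$$

**Step (iv): the last iterate.** Derivatives of $\mathcal L$ on the cube are polynomially bounded, so $\Lambda\le p^{C_H-1}$ for a suitable $C_H\ge1$ and large $p$. By Lemma 1, Step (ii) and $Q\le\Lambda$,

$$\sum_{t\le T}\mathbb E\big[r_t+\eta Q(\theta_{t-1})\big]=o(1).\tag{9}$$

Also $\mathbb E\mathcal L(\theta_0)=O(1)$. Summing Lemma 1 therefore gives $\eta\sum_{t<T}\mathbb E\Gamma_0(\theta_t)=O(1)$.

Fix $\varepsilon>0$ and let $t_*$ be the first time at which $\mathcal L(\theta_t)\le\varepsilon$. Before that time, some example has loss above $\varepsilon/n$, so $\|v\|\ge1-e^{-\varepsilon/n}$. If $t_*\ge T$ and (8) holds, then

$$\eta\sum_{t<T}\Gamma_0(\theta_t)\ge c'(1-e^{-\varepsilon/n})\log p.$$

Hence $\Pr(t_*\ge T)\to0$.

Finally, multiply the inequality of Lemma 1 by $\mathbf 1\{t_*\le t-1\}$, sum over $t$, and use (9). This gives $\mathbb E[\mathcal L(\theta_T)\mathbf 1\{t_*<T\}]\le\varepsilon+o(1)$. So $\limsup_p\Pr(\mathcal L(\theta_T)>\sqrt\varepsilon)\le\sqrt\varepsilon$ for every $\varepsilon>0$. □
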